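\documentclass[a4paper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[small]{caption}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{conjecture}{Log-Set Cover Conjecture}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\Os}{\mathcal{O}^\star}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\util}{\operatorname{util}}
\newcommand{\egal}{\operatorname{egal}}
\newcommand{\odd}{\operatorname{odd}}
\newcommand{\even}{\operatorname{even}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\AppCC}{\operatorname{AppCC}}
\newcommand{\best}{\hat\beta}
\newcommand{\SCE}[2]{\ensuremath{#1}-\ensuremath{#2}-\textsc{SCE}}

\title{Single-Exponential Algorithms for Electing Successive Committees}
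\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A successive committee election asks for $\tau$ committees, each consisting of
$k$ out of $m$ candidates, such that every elected candidate serves one
uninterrupted term of at most $f$ rounds. For maximizing the total score, Jain
and Kaczmarczyk (2025) gave algorithms running in $\Os(m!(k+1)^m)$ and
$\Os(4^{fm})$ time. We give a deterministic $\Os(2.952^m)$-time algorithm for
all $k$, $f$, and $\tau$, and for every efficiently computable, polynomially
bounded score. For constant $k$, we obtain $\Os(2^m)$ time and polynomial space.
Assuming the Log-Set Cover Conjecture, no smaller base works for all constant
$k$, already for approval Chamberlin--Courant and $f=2$. The algorithms rest on
a normal form that reduces every term limit to a weighted version of term limit
two.
\end{abstract}

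\section{Introduction}

A town runs a citizens' panel that meets once a month for eleven months. To keep
the burden low, a volunteer joins the panel at most once and stays for at most
four months. The residents have said which volunteers they trust, and the town
wants as many residents as possible, summed over all meetings, to see a trusted
person at the table. How should it fill the seats?

For one meeting, this is a multiwinner election under the Chamberlin--Courant
rule~\cite{CC83}. The whole schedule is an instance of the \emph{successive
committee elections} of Bredereck, Kaczmarczyk, and Niedermeier~\cite{BKN20},
with $\tau=11$ rounds and frequency $f=4$. They showed that, for most of the
scores they considered, finding a best schedule is NP-hard once committees have
$k\geq 3$ members.

Jain and Kaczmarczyk~\cite{JK25} then studied the problem parameterized by the
number $m$ of candidates. They maximize the score of the worst committee (the
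\emph{egalitarian} goal) in $\Os(2^m)$ time, and they achieve the same bound for
the total score (the \emph{utilitarian} goal) if $f=1$. For the utilitarian goal
with general $f$, their main algorithm takes $\Os(m!(k+1)^m)$ time, and a second
one takes $\Os(4^{fm})$ time~\cite[Theorems~5 and~4]{JK25}. We know of no later
improvement. These bounds leave open whether $\Os(c^m)$ time is possible with an
absolute constant $c$.

We show that it is. Our starting point is that some optimal schedule changes the
committee only at dates that can be fixed before looking at the votes. The town,
for instance, loses nothing by electing five panels that hold office for
$3,1,3,1,3$ months. For efficiently computable, polynomially bounded scores, we
use this normal form to prove the following (see Table~\ref{tab:results}).
(1)~The utilitarian problem is solvable in $\Os(2.952^m)$ time, whatever $k$,
$f$, and $\tau$ are. (2)~For constant $k$, it is solvable in $\Os(2^m)$ time and
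polynomial space. (3)~Under the Log-Set Cover Conjecture~\cite{KT19}, for
approval Chamberlin--Courant and each fixed $f\geq2$, no base below~$2$ works for
all constant $k$. (4)~For constant $k$, the problem is fixed-parameter tractable
in $\lceil\tau/f\rceil$. We do not determine the best base for committees of size
proportional to~$m$.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
restriction & Jain and Kaczmarczyk~\cite{JK25} & this paper & \\
\midrule
none & $\Os(m!(k+1)^m)$, $\Os(4^{fm})$ & $\Os(2.952^m)$ & Thm.~\ref{thm:main}\\
$k=o(m)$ & as above & $\Os(2^{m+o(m)})$ & Thm.~\ref{thm:small}\\
constant $k$ & as above & $\Os(2^m)$, polynomial space & Thm.~\ref{thm:small}\\
$f\mid\tau$ or $\tau\leq 2f$ & as above; $\Os(2^m)$ if $f=1$ & $\Os(2^m)$ & Lem.~\ref{lem:easy}\\
\midrule
constant $k$, $f\geq 2$ &
$\Os(2^{k\tau(f+1)}(2e)^{k\tau+o(k\tau)})$, constant $f$ &
$\Os((2e)^{D+o(D)})$, any $f$ & Thm.~\ref{thm:terms}\\
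\bottomrule
\end{tabular}
\caption{Deterministic running times for the utilitarian goal with efficiently
computable, polynomially bounded scores. Here $D=k(2\lceil\tau/f\rceil-1)$, which
is at most $k\tau$ for $f\geq2$. Theorem~\ref{thm:lower} gives a conditional
lower bound matching the third row.}
\label{tab:results}
\end{table}

The closest predecessor of our normal form is the reduction of the egalitarian
goal to $f=1$ by Bredereck et al.~\cite[Lemma~1]{BKN20}. Such a reduction fails
for the utilitarian goal, and we show that one interleaved second sequence of
committees repairs it. The algorithms build on established tools:
inclusion--exclusion over walks and partitions~\cite{Karp82,BHK09}, fast subset
convolution and its trimmed form~\cite{BHKK07,BHKK10}, separation by universal
sets~\cite{NSS95,CKL09}, and color coding~\cite{AYZ95}.

The choice of hypothesis in~(3) matters. The original Set Cover
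Conjecture~\cite{CDL16}, which concerns sets of constant size, was recently
refuted by Chen, Mao, and Zhang~\cite{CMZ26} and by Koana, Kumabe, and
Nederlof~\cite{KKN26}, following the refutation of the Exponential Time
Hypothesis. Its version for sets of logarithmic size is left open by these
results~\cite{CMZ26}. Our reduction shows that overlapping committees of constant
size can simulate such larger sets. It uses the sparsifier of Chen et al.\ as a
first step.

Other temporal models let the votes change between rounds. They constrain the
difference between neighboring committees~\cite{BFK22} or the satisfaction of
individual voters~\cite{DFB23}; Elkind, Obraztsova, and Teh~\cite{EOT24} survey
the area. Our normal form needs the same votes in all rounds, so it does not
carry over to those models.

\section{Preliminaries}

We write $[x]=\{1,\dots,x\}$, and logarithms are binary. An election has a set
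$C$ of $m$ candidates and $n$ voters. Voter $i$ submits either an approval set
$A(i)\subseteq C$ or a ranking, in which candidate $c$ has position $\pos_i(c)$.
A \emph{committee} is a subset of $C$ of a prescribed size $k\geq1$. The notation
$\Os$ hides factors polynomial in the input size.

\paragraph{Committee scoring functions.}
A scoring function $\beta$ is \emph{bounded} if it is computable in polynomial
time and its values are nonnegative integers bounded by a polynomial in the input
size. Examples are Chamberlin--Courant,
$\sum_{i}\max_{c\in W}(m-\pos_i(c))$, and its approval version
\[
  \AppCC(W)=|\{i\in[n] : A(i)\cap W\neq\emptyset\}|.
\]
The egalitarian and threshold variants of Chamberlin--Courant, the approval
score, and weakly separable functions with polynomially bounded positional scores
are bounded as well. This covers the scores treated in~\cite{JK25}, whose
analysis also assumes polynomially bounded values.

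\paragraph{Central problem.}
A sequence $(S_1,\dots,S_\tau)$ of committees is a \emph{consecutive
$f$-frequency series} if, for each candidate $c$, the set $\{t: c\in S_t\}$ is a
possibly empty interval of at most $f$ integers. Its utilitarian quality is
$\sum_t\beta(S_t)$, and its egalitarian quality is $\min_t\beta(S_t)$.
\begin{quote}
\textsc{$\util$-$\beta$-Successive Committees Election} (\SCE{\util}{\beta})\\
\textbf{Input:} An election, positive integers $k$, $f$, $\tau$, and an integer
$\eta$.\\
\textbf{Question:} Does some consecutive $f$-frequency series of $\tau$ size-$k$
committees have utilitarian quality at least $\eta$?
\end{quote}
Throughout the paper we put
\[
  p=\lceil\tau/f\rceil \qquad\text{and}\qquad r=\tau-(p-1)f\in[f].
\]
Committees that are at least $f$ rounds apart are disjoint. Hence there is no
series if $pk>m$, and our algorithms reject such inputs at once. In particular,
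we may assume $p\leq m$. The numbers $f$ and $\tau$ may be given in binary. The
algorithms also find an optimal series, described by its committees and their
numbers of repetitions.

\paragraph{Algorithmic tools.}
We use two known results. The proof marked with $\bigstar$ is in the appendix.

\begin{proposition}[\cite{BHKK07}]\label{prop:conv}
Given $g,h\colon 2^C\to\{-\infty,0,1,\dots,K\}$, the values
$\max_{L\subseteq Y}(g(L)+h(Y\setminus L))$ for all $Y\subseteq C$ can be
computed in $2^m(m+K)^{\OO(1)}$ time.
\end{proposition}

\begin{proposition}[\cite{NSS95}]\label{prop:nss}
For $1\leq s\leq m$, one can deterministically construct
\begin{enumerate}
\item[(a)] in $2^s s^{\OO(\log s)}m^{\OO(1)}$ time, a family of subsets of $C$
such that, for all disjoint $A,B\subseteq C$ with $|A|+|B|\leq s$, some member
contains $A$ and avoids $B$;
\item[(b)] in $e^s s^{\OO(\log s)}m^{\OO(1)}$ time, a family of maps $C\to[s]$
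such that, for every set of at most $s$ candidates, some member is injective on
that set.
\end{enumerate}
\end{proposition}

\section{The Case of Few Candidates}

A direct dynamic program has to remember how long each sitting member has served,
which makes the base of its running time grow with $f$. We first show that this
information is unnecessary.

\begin{definition}
A \emph{chain} is a sequence $\W=(W_1,\dots,W_\ell)$ of committees with
$W_s\cap W_t=\emptyset$ whenever $|s-t|\geq2$. We write $\odd(\W)$ and
$\even(\W)$ for the total score of its committees at odd and at even positions,
respectively.
\end{definition}

Thus, a chain is the same as a consecutive $2$-frequency series.

\begin{lemma}[Normal form]\label{lem:normal}
For every scoring function, the maximum utilitarian quality of a consecutive
$f$-frequency series of $\tau$ committees equals the maximum of
\begin{equation}\label{eq:value}
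  r\cdot\odd(\W)+(f-r)\cdot\even(\W)
\end{equation}
over all chains $\W$ of length $2p-1$.
\end{lemma}

\begin{proof}
Given a chain, repeat each committee at an odd position $r$ times and each
committee at an even position $f-r$ times. The result has
$pr+(p-1)(f-r)=\tau$ committees and quality~\eqref{eq:value}. A candidate belongs
to at most two members of the chain, and these are neighbors. So the candidate
serves one uninterrupted term of at most $r+(f-r)=f$ rounds.

Conversely, take a consecutive $f$-frequency series $(S_1,\dots,S_\tau)$. For
$i\in[f]$, let $a_i$ be the total score in the rounds congruent to $i$ modulo
$f$. There are $p$ such rounds if $i\leq r$, and $p-1$ otherwise. Choose
$x\in[r]$ maximizing $a_x$. If $r<f$, choose $y\in\{r+1,\dots,f\}$ maximizing
$a_y$; if $r=f$, put $y=x$. Consider
\[
  \W=(S_x,\,S_y,\,S_{x+f},\,S_{y+f},\,\dots,\,S_{y+(p-2)f},\,S_{x+(p-1)f}).
\]
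Entries that are at least two positions apart in $\W$ come from rounds that are
at least $f$ apart, so $\W$ is a chain of length $2p-1$. Its
value~\eqref{eq:value} is $ra_x+(f-r)a_y\geq\sum_{i\in[f]}a_i$, and the last sum
is the quality of the series.
\end{proof}

We call a chain of length $2p-1$ \emph{optimal} if it maximizes~\eqref{eq:value}.
The even positions cannot be dropped; see also~\cite[Example~3]{BKN20}. For
instance, take four candidates, $k=f=2$, and $\tau=3$. Let $\{b,c\}$ score $3$,
let $\{a,b\}$ and $\{c,d\}$ score $2$, and let all other pairs score $0$. Then
$(\{a,b\},\{b,c\},\{c,d\})$ has quality $7$, whereas repeating disjoint
committees yields at most $6$.

We next give a general procedure for chains, which is fastest when committees are
small. Allowing a separate family of admissible committees at each position lets
us recover solutions and reuse the procedure in Section~\ref{sec:terms}. Put
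\[
  \Lambda(m,k)=\sum_{j=0}^{k}\binom mj 2^{m-j}\leq 3^m .
\]

\begin{lemma}\label{lem:count}
Let $\beta$ be bounded, let $\ell\leq 2m$, and let $\F_1,\dots,\F_\ell$ be
families of size-$k$ committees with polynomial-time membership tests. The
polynomial
\[
  P(x,y)=\sum_{\W}x^{\odd(\W)}y^{\even(\W)},
\]
where $\W$ ranges over the chains with $W_t\in\F_t$ for all $t\in[\ell]$, can be
computed in $\Os(\Lambda(m,k))$ time and $\Os(\sum_{j\leq k}\binom mj)$ space.
Within the same bounds, one can find a chain contributing to any given monomial
of $P$.
\end{lemma}

\begin{proof}
We relax chains to walks, recover the chains by inclusion--exclusion, and finally
show how to count walks quickly.

\paragraph{Walks.}
A \emph{walk} of length $t$ is a sequence $(G_1,N_1),\dots,(G_t,N_t)$ of pairs of
subsets of $C$ such that, with $N_0=\emptyset$, every $s\in[t]$ satisfies
\[
  G_s\subseteq N_{s-1},\qquad G_s\cap N_s=\emptyset,\qquad G_s\cup N_s\in\F_s .
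\]
Think of $G_s$ as the members who stay and of $N_s$ as the newcomers.

The chains counted by $P$ correspond bijectively to the walks of length $\ell$
whose sets $N_s$ are pairwise disjoint. Indeed, a chain gives such a walk by
$G_s=W_s\cap W_{s-1}$ and $N_s=W_s\setminus W_{s-1}$, where $W_0=\emptyset$.
Conversely, given such a walk, put $W_s=G_s\cup N_s$. Since
$W_s\subseteq N_{s-1}\cup N_s$, these committees form a chain, and
$W_s\cap W_{s-1}=G_s$.

For $W\in\F_s$, let $w_s(W)=x^{\beta(W)}$ if $s$ is odd and
$w_s(W)=y^{\beta(W)}$ if $s$ is even. Let $w_s$ be zero on all other sets. The
\emph{weight} of a walk is $\prod_s w_s(G_s\cup N_s)$, and its \emph{size} is
$\sum_s|N_s|$. It lies \emph{inside} $X\subseteq C$ if all sets $N_s$, and hence
all sets $G_s$, are subsets of $X$.

\paragraph{Inclusion--Exclusion.}
Let $\Phi_{X,u}$ be the total weight of the walks of length $\ell$ and size $u$
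inside $X$. We claim that
\begin{equation}\label{eq:ie}
  P=\sum_{X\subseteq C}(-1)^{m-|X|}\sum_{u=0}^{m}\binom{|X|}{m-u}\Phi_{X,u}.
\end{equation}
The inner sum adds up the weight of the walk over all pairs consisting of a walk
and a set $R$ such that $|R|+\sum_s|N_s|=m$ and $R\cup\bigcup_sN_s\subseteq X$.
The alternating sum over $X$ keeps exactly the pairs with
$R\cup\bigcup_sN_s=C$. By the size condition, these are the pairs in which
$R,N_1,\dots,N_\ell$ are pairwise disjoint and cover $C$. Every chain yields
exactly one such pair, which proves~\eqref{eq:ie}.

\paragraph{Counting Walks.}
Fix $X$ and let $\mathcal D=\{Y\subseteq X:|Y|\leq k\}$. For a function $g$ from
$\mathcal D$ to $\mathbb Z[x,y,z]$, define
\[
  g^\downarrow(Y)=\sum_{Z\subseteq Y}g(Z),\qquad
  g^\uparrow(Y)=\sum_{Z\in\mathcal D,\ Z\supseteq Y}g(Z)
  \qquad(Y\in\mathcal D).
\]
As $\mathcal D$ is closed under taking subsets, each of the two tables can be
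computed with $m|\mathcal D|$ additions~\cite{BHKK10}. To do so, process the
candidates $c\in X$ one at a time. For every $Y\in\mathcal D$ containing $c$, add
the entry at $Y\setminus\{c\}$ to the entry at $Y$ (for $g^\downarrow$), or the
entry at $Y$ to the entry at $Y\setminus\{c\}$ (for $g^\uparrow$).

For $N\in\mathcal D$, let $Q_t(N)$ be the sum of
$\text{weight}\cdot z^{\text{size}}$ over the walks of length $t$ inside $X$ with
$N_t=N$. Then $\Phi_{X,u}$ is the coefficient of $z^u$ in $\sum_NQ_\ell(N)$. We
have $Q_0(\emptyset)=1$ and $Q_0(N)=0$ for $N\neq\emptyset$. Splitting off the
last pair of a walk gives
\begin{equation}\label{eq:rec}
  Q_t(N)=z^{|N|}\sum_{G\subseteq X\setminus N,\ |G|=k-|N|}
  w_t(G\cup N)\,Q_{t-1}^\uparrow(G).
\end{equation}

We evaluate~\eqref{eq:rec} for all sets $N$ of a given size $j\leq k$ at once.
Let $E_j(G)=Q_{t-1}^\uparrow(G)$ if $|G|=k-j$, and let $E_j(G)=0$ otherwise. For
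$T\in\mathcal D$, put
\[
  H_j(T)=(-1)^{k-|T|}\,w_t^\uparrow(T)\,E_j^\downarrow(T).
\]
Since $w_t$ vanishes on sets whose size is not $k$, for $|N|=j$ we get
\[
  H_j^\uparrow(N)
  =\sum_{W,G\in\mathcal D}w_t(W)E_j(G)
     \sum_{T:\ G\cup N\subseteq T\subseteq W}(-1)^{|W\setminus T|}
  =\sum_{\substack{W,G\in\mathcal D\\ W=G\cup N}}w_t(W)E_j(G).
\]
In a nonzero term of the last sum, $|G|+|N|=k=|W|$, so $G$ and $N$ are disjoint.
Hence $Q_t(N)=z^jH_j^\uparrow(N)$. The table $Q_t$ is thus obtained from
$Q_{t-1}$ by $\OO(k)$ transforms and pointwise products of tables.

\paragraph{Running Time.}
All polynomials have polynomially bounded degrees. There are at most $4^{m\ell}$
walks of each length up to $\ell$, so all coefficients, including the
intermediate ones, have $\OO(m\ell)$ bits. One set $X$ therefore costs
$\Os(|\mathcal D|)$ time and space, and the space is reused. The total time is as
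claimed because there are exactly $\Lambda(m,k)$ pairs $Y\subseteq X\subseteq C$
with $|Y|\leq k$.

To find a chain for a given monomial, go through all pairs $(t,c)\in[\ell]\times
C$. Restrict $\F_t$ to the committees containing $c$ if the monomial survives
this restriction, and to the committees avoiding $c$ otherwise. After these
$\ell m$ runs, exactly one chain remains.
\end{proof}

\begin{theorem}\label{thm:small}
For every bounded $\beta$, a deterministic algorithm solves \SCE{\util}{\beta} in
$\Os(\Lambda(m,k))$ time. In particular, it takes $\Os(2^{m+o(m)})$ time if
$k=o(m)$, and it takes $\Os(2^m)$ time and polynomial space if $k$ is constant.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:count} with $\ell=2p-1$ and all committees admissible. By
Lemma~\ref{lem:normal}, the optimal quality is the maximum of $ra+(f-r)b$ over
the monomials $x^ay^b$ of $P$. The special cases follow from
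$\Lambda(m,k)\leq 2^m\sum_{j\leq k}\binom mj$.
\end{proof}

Theorem~\ref{thm:small} already gives $\Os(3^m)$ time in general. As $k\leq m/p$,
its bound comes close to $3^m$ only for $p\leq3$, so we treat short chains
separately. For $Y\subseteq C$, let $\best(Y)$ be the highest score of a
committee contained in $Y$, with $\best(Y)=-\infty$ if $|Y|<k$. The table $\best$
is computable in $\Os(2^m)$ time, since
$\best(Y)=\max_{c\in Y}\best(Y\setminus\{c\})$ for $|Y|>k$.

\begin{lemma}\label{lem:easy}
For every bounded $\beta$, \SCE{\util}{\beta} is solvable in $\Os(2^m)$ time if
$p\leq2$ or $r=f$.
\end{lemma}

\begin{proof}
Applying Proposition~\ref{prop:conv} $p-1$ times, starting from $\best$, we find
$p$ pairwise disjoint committees of maximum total score. We put them at the odd
positions. If $r=f$, then the even positions have weight zero
in~\eqref{eq:value}, and we fill each of them with a copy of its predecessor. If
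$p=2$, then the only even position is unconstrained, and we fill it with a best
committee. If $p=1$, then there is no even position.
\end{proof}

For $p=3$, we guess a set that separates the first committee from the overlap of
the third and the fourth. The odd and the even positions then interact through a
single subset of $C$.

\begin{lemma}\label{lem:three}
For every bounded $\beta$, \SCE{\util}{\beta} is solvable in $\Os(2.83^m)$ time
if $p=3$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:easy}, we may assume $r<f$. Construct the family of
Proposition~\ref{prop:nss}(a) for $s=\lfloor3k/2\rfloor\leq m/2$. For each member
$S$, we maximize
\begin{equation}\label{eq:three}
  r\bigl(\best(L)+\best(Y\setminus L)+\best(C\setminus Y)\bigr)
  +(f-r)\bigl(\best(X)+\best(C\setminus X)\bigr)
\end{equation}
over all sets $L,X,Y\subseteq C$ with
\begin{equation}\label{eq:nested}
  L\subseteq Y\cap S\subseteq X\subseteq Y .
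\end{equation}
We claim that the largest value found is the value of an optimal chain.

Suppose that~\eqref{eq:nested} holds and that~\eqref{eq:three} is finite. Choose
best committees
\[
  W_1\subseteq L,\quad W_2\subseteq X,\quad W_3\subseteq Y\setminus L,\quad
  W_4\subseteq C\setminus X,\quad W_5\subseteq C\setminus Y .
\]
Since $L\subseteq X\subseteq Y$, the committees in each of the pairs of positions
$(1,3)$, $(1,4)$, $(1,5)$, $(2,4)$, $(2,5)$, $(3,5)$ are disjoint. So we have a
chain, and its value is~\eqref{eq:three}.

Conversely, let $(W_1,\dots,W_5)$ be an optimal chain. As $W_2$ and $W_4$ are
disjoint, one of them shares at most $k/2$ members with $W_3$. Reversing the
chain if necessary, we may assume $|W_3\cap W_4|\leq k/2$. Then some $S$ in the
family contains $W_1$ and avoids $W_3\cap W_4$. Put
\[
  L=W_1,\qquad Y=C\setminus\bigl(W_5\cup(W_4\setminus W_3)\bigr),\qquad
  X=Y\setminus W_4 .
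\]
We have $L\subseteq Y\cap S$ because $W_1$ avoids $W_4\cup W_5$. Moreover,
$Y\cap W_4\subseteq W_3\cap W_4$ avoids $S$, so $Y\cap S\subseteq X$.
Thus~\eqref{eq:nested} holds. Finally, $W_2\subseteq X$,
$W_3\subseteq Y\setminus L$, $W_4\subseteq C\setminus X$, and
$W_5\subseteq C\setminus Y$. Hence~\eqref{eq:three} is at least the value of the
chain, which proves the claim.

It remains to maximize~\eqref{eq:three} for a fixed $S$. Once $Y$ is fixed, the
choices of $L$ and $X$ are independent. The values
\[
  \max\{\best(L)+\best(Y\setminus L):L\subseteq Y\cap S\}
\]
for all $Y$ are given by Proposition~\ref{prop:conv}, with the first function set
to $-\infty$ on the sets not contained in $S$. To obtain the values
\[
  \max\{\best(X)+\best(C\setminus X):Y\cap S\subseteq X\subseteq Y\}
\]
for all $Y$, start from the table $g(Y)=\best(Y)+\best(C\setminus Y)$. For each
$c\in C\setminus S$ in turn, replace $g(Y)$ by
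$\max\{g(Y),g(Y\setminus\{c\})\}$ for all $Y$ containing $c$. So each $S$ costs
$\Os(2^m)$ time. The total time is $\Os(2^{3m/2+o(m)})$, and $2^{3/2}<2.83$.
\end{proof}

Putting the cases together gives our main result.

\begin{theorem}\label{thm:main}
For every bounded $\beta$, a deterministic algorithm solves \SCE{\util}{\beta} in
$\Os(2.952^m)$ time, with no restriction on $k$, $f$, or $\tau$.
\end{theorem}

\begin{proof}
For $p\leq3$, use Lemmas~\ref{lem:easy} and~\ref{lem:three}. For $p\geq4$, we
have $k\leq m/4$ and use Theorem~\ref{thm:small}. Since $(2/3)^{j-m/4}\geq1$ for
$j\leq m/4$,
\[
  \Lambda(m,k)\leq\sum_{j=0}^m\binom mj2^{m-j}\Bigl(\frac23\Bigr)^{j-m/4}
  =\Bigl(\frac83\Bigl(\frac32\Bigr)^{1/4}\Bigr)^m<2.952^m .\qedhere
\]
\end{proof}

Together with the $\Os(2^m)$-time egalitarian algorithm of Jain and
Kaczmarczyk~\cite[Theorem~2]{JK25}, this replaces the factorial bound of their
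Theorem~5 by a single-exponential one for both goals.

\section{The Case of Small Committees}

Can the base~$2$ in Theorem~\ref{thm:small} be lowered for all constant $k$? We
show that this would give a faster algorithm for \textsc{Set Cover}. In that
problem we are given a universe $U$ of $\nu$ elements, subsets $S_1,\dots,S_M$ of
$U$, and a budget $B$, and we ask whether at most $B$ of the subsets cover $U$.
We need only the following weak form of the conjecture of Krauthgamer and
Trabelsi~\cite{KT19}.

\begin{conjecture}
For every $\delta>0$ there is a constant $\gamma$ such that \textsc{Set Cover}
with sets of size at most $\gamma\log\nu$ cannot be solved in
$\Os(2^{(1-\delta)\nu})$ time.
\end{conjecture}

\begin{theorem}\label{thm:lower}
Assume the Log-Set Cover Conjecture. For every fixed $f\geq2$ and every
$\delta>0$ there is a constant $k$ such that \SCE{\util}{\AppCC} with frequency
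$f$ and committee size $k$ cannot be solved in $\Os(2^{(1-\delta)m})$ time.
\end{theorem}

The proof passes through the following problem, which we call \textsc{Prescribed
Chain}. We are given a set $C_0$ of $m_0$ candidates, an odd number $\ell=2p-1$,
and families $\F_1,\dots,\F_\ell$ of size-$\kappa$ subsets of $C_0$. We ask for a
chain with $W_t\in\F_t$ for all $t$. First, we show that voters can enforce such
prescriptions, even though they vote the same way in each round.

\begin{lemma}\label{lem:clock}
For fixed $\kappa$ and $f\geq2$, \textsc{Prescribed Chain} reduces in polynomial
time to \SCE{\util}{\AppCC} with frequency $f$, committee size $k=\kappa+2$, and
$m=m_0+\ell+1$ candidates.
\end{lemma}

\begin{proof}
Add \emph{clock} candidates $z_0,\dots,z_\ell$ to $C_0$, and call the resulting
set $C$. A size-$k$ committee has \emph{label} $t$ if it consists of $z_{t-1}$,
$z_t$, and a member of $\F_t$. Let $s(W)=p$ if $W$ has an odd label, $s(W)=p+1$
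if it has an even label, and $s(W)=0$ if it has no label.

For each size-$k$ committee $W$, create $p+1-s(W)$ voters who approve exactly
$C\setminus W$. Among the size-$k$ committees, only $W$ fails to represent these
voters. Hence $\AppCC(W)=K+s(W)$ for all $W$, where $K=n-p-1$. The number $n$ of
voters is polynomial because $k$ is constant. Set
\[
  \tau=(p-1)f+1,\qquad \eta=\tau K+p^2+(f-1)(p^2-1).
\]
By Lemma~\ref{lem:normal}, the answer is yes if and only if some chain $\W$ of
length $\ell$ has
\begin{equation}\label{eq:target}
  \odd(\W)+(f-1)\even(\W)\geq p^2+(f-1)(p^2-1),
\end{equation}
where the scores are now measured by $s$. A solution of \textsc{Prescribed Chain}
attains this value once we add $z_{t-1}$ and $z_t$ to its $t$-th committee for
every $t$.

For the converse, consider the $p$ pairwise disjoint committees at the odd
positions of a chain. If one of them has no label, then
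$\odd(\W)\leq(p-1)(p+1)<p^2$. Otherwise, their pairs of clock candidates form a
perfect matching of the path $z_0z_1\cdots z_\ell$. This matching is unique, so
the labels are exactly the odd ones and $\odd(\W)=p^2$. Furthermore,
$\even(\W)\leq p^2-1$, with equality only if all $p-1$ committees at even
positions have even labels. These labels are distinct, as the committees are
disjoint.

Thus~\eqref{eq:target} forces every label to occur exactly once. The committees
with labels $t$ and $t+1$ share $z_t$, so they are neighbors. Hence the labels
appear in increasing or in decreasing order. Deleting the clock candidates, and
reversing the chain if needed, solves \textsc{Prescribed Chain}.
\end{proof}

Next, a constant number of candidates shared by neighboring committees can pass
on the name of one among polynomially many sets. A chain can therefore read a
large set piece by piece.

\begin{lemma}[$\bigstar$]\label{lem:tokens}
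For every positive integer $c$ and every $\varepsilon>0$ there is a constant
$\kappa$ such that \textsc{Set Cover} with $\nu$ elements and at most $\nu^c$
sets reduces in polynomial time to \textsc{Prescribed Chain} with sets of size
$\kappa$ and $m_0+\ell+1\leq(1+\varepsilon)\nu+\OO(1)$.
\end{lemma}

To reach polynomially many sets, we use the sparsifier of Chen, Mao, and Zhang.
Its proof is combinatorial and does not depend on the recent satisfiability
algorithms.

\begin{proposition}[{\cite[Theorem~3.5]{CMZ26}}]\label{prop:sparse}
Consider a \textsc{Set Cover} instance with $\nu$ elements and sets of size at
most $\Delta$. Let $1\leq\lambda\leq\nu/\Delta$ be an integer, and let
$V=\sum_{j\leq\Delta\lambda}\binom\nu j$. In $\Os(V)$ time, one can
deterministically list at most $V$ subfamilies, each with at most
$\lambda\lceil V^{1/\lambda}\rceil$ sets, such that the instance is a
yes-instance if and only if its restriction to one of these subfamilies is.
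\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that for some $f\geq2$ and $\delta\in(0,1)$ there is an
$\Os(2^{(1-\delta)m})$-time algorithm for every constant $k$. Apply
Lemma~\ref{lem:tokens} with $\varepsilon=\delta/2$, followed by
Lemma~\ref{lem:clock}. For every constant $c$, this solves \textsc{Set Cover}
with at most $\nu^c$ sets in $\Os(2^{(1-\delta/2)\nu})$ time.

Now let $\gamma>0$ be any constant, and take an instance with sets of size at
most $\Delta=\lceil\gamma\log\nu\rceil$. Fix $\theta\in(0,1/2)$ whose binary
entropy is at most $\delta/4$, and apply Proposition~\ref{prop:sparse} with
$\lambda=\lfloor\theta\nu/\Delta\rfloor$. For large $\nu$, we have
$\lambda\geq\theta\nu/(2\Delta)$ and $V\leq2^{\delta\nu/4}$. Hence
$V^{1/\lambda}\leq2^{2\Delta/\theta}=\nu^{\OO(1)}$, so each subfamily has at most
$\nu^c$ sets for a constant $c$ depending only on $\gamma$ and $\theta$. Solving
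all restrictions takes $\Os(2^{(1-\delta/4)\nu})$ time. Since $\delta$ does not
depend on $\gamma$, this contradicts the conjecture.
\end{proof}

The utilitarian goal is essential here. The egalitarian problem asks for $p$
pairwise disjoint committees of score at least $\eta$~\cite[Lemma~1]{BKN20}. For
$k\geq2$, these exist if and only if $C$ can be partitioned into at most
$m-p(k-1)$ parts, each being a singleton or a committee of score at least $\eta$.
For constant $k$, the \textsc{Set Partitioning} algorithm of Chen et
al.~\cite{CMZ26}, which does rely on the recent satisfiability algorithms,
decides this in $\Os(2^{o(m)})$ time.

\section{The Case of Few Terms of Office}\label{sec:terms}

For constant $k$ and $f$, Jain and Kaczmarczyk~\cite[Theorem~7]{JK25} gave an
algorithm parameterized by $\tau$, whose exponent grows with $k\tau f$. The
normal form shows that a long term limit actually helps. What counts is the
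number $p=\lceil\tau/f\rceil$ of terms needed to span all rounds.

\begin{theorem}\label{thm:terms}
For every bounded $\beta$ and constant $k$, a deterministic algorithm solves
\SCE{\util}{\beta} in $\Os((2e)^DD^{\OO(\log D)})$ time, where
$D=k(2\lceil\tau/f\rceil-1)$. The frequency $f$ may be part of the input.
\end{theorem}

\begin{proof}
If $m\leq D$, use Theorem~\ref{thm:small}. Otherwise, go through the maps
$\chi\colon C\to[D]$ of Proposition~\ref{prop:nss}(b). Call a size-$k$ set
$Z\subseteq[D]$ admissible if $Z=\chi(W)$ for some committee $W$, and give it the
highest score of such a committee. As $k$ is constant, these scores can be
tabulated in polynomial time. Lemma~\ref{lem:count}, applied to the ground set
$[D]$, finds in $\Os(2^D)$ time a chain of $2p-1$ admissible sets that
maximizes~\eqref{eq:value}, if there is any such chain.

Replace each set of this chain by a best committee with that image. Committees
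with disjoint images are disjoint, so we obtain a chain over $C$ of the same
value. Conversely, an optimal chain over $C$ uses at most $D$ candidates, so some
$\chi$ is injective on them. The images of its committees then form a chain of
admissible sets of at least the same value. Hence the best chain found is
optimal, and Lemma~\ref{lem:normal} completes the proof.
\end{proof}

\section{Conclusions and Future Directions}

Utilitarian successive committee elections with bounded scores can be solved in
single-exponential time, with a base that depends on neither the committee size
nor the term limit. For approval Chamberlin--Courant with committees of constant
or sublinear size, the base is exactly~$2$ if the Log-Set Cover Conjecture holds.

The main open question is whether $\Os(2^m)$ time is possible for all committee
sizes. The bottleneck of our algorithm is the case $3f<\tau<4f$ with $k$ close to
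$m/4$, that is, chains of seven large committees. It would also be interesting to
extend Theorem~\ref{thm:lower} to ordinal scores. Finally, the reduction in
Lemma~\ref{lem:normal} takes polynomial time and makes no assumption on the
scores, so it may be of use for approximation algorithms and integer programming
formulations.

\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Small Committees}

\begin{proof}[Proof of Lemma~\ref{lem:tokens}]
Let $d=c+3$, choose an integer constant $b$ with
\[
  (1+2/b)(1+4d^2/b)\leq1+\varepsilon,
\]
and put $\kappa=b+2d$. We may assume that $M\geq1$, that $1\leq B\leq\nu$, and
that $\nu\geq b^{c+2}$, since the remaining instances can be simplified or solved
directly. By adding fewer than $b$ new elements to $U$ and to every set, we may
also assume that $\nu=gb$ for an integer $g$.

\paragraph{Reading a Cover Piece by Piece.}
A \emph{state} is a pair $(j,a)\in[M]\times[B]$, consisting of the index of the
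current set and a counter. For a size-$b$ set $X\subseteq U$, write
$(j,a)\xrightarrow{X}(j',a')$ if there are an ordering $x_1,\dots,x_b$ of $X$ and
indices $j=j_0,j_1,\dots,j_b=j'$ such that $x_h\in S_{j_h}$ for all $h\in[b]$,
and $j_h\neq j_{h-1}$ for exactly $a'-a$ values of $h$. As $b$ is constant, this
relation can be tested in polynomial time.

A \emph{run} consists of a partition of $U$ into size-$b$ sets $X_1,\dots,X_g$
and of states $\sigma_0,\dots,\sigma_g$ with
$\sigma_{i-1}\xrightarrow{X_i}\sigma_i$ for all $i\in[g]$. A run exists if and
only if at most $B$ sets cover $U$. Indeed, along a run the index changes at most
$B-1$ times, and the sets visited cover $U$. Conversely, given a cover, assign
each element to a set of the cover that contains it, and list the elements set by
set. Start with the first of these sets and counter $1$, and cut the list into
pieces of length $b$.

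\paragraph{Tokens.}
Let $\mu=dg$. Create four disjoint \emph{pools} $\Pi_0,\dots,\Pi_3$, each a copy
of $[d]\times\mathbb Z_\mu$. Subscripts of pools are read modulo~$4$. The number
of states is at most $\nu^{c+1}\leq(\nu/b)^{c+2}\leq\mu^{d-1}$. So we can assign
to the states $\sigma$ pairwise distinct vectors $v^\sigma\in\mathbb Z_\mu^d$
with $v^\sigma_1=0$. In each pool, the \emph{tokens} of $\sigma$ are the sets
\[
  \{(h,\,v^\sigma_h+\xi):h\in[d]\},\qquad \xi\in\mathbb Z_\mu .
\]
A token determines $\xi$ through its element with $h=1$, and hence it determines
its state. The $\mu$ tokens of one state in one pool are pairwise disjoint.
Therefore, as long as fewer than $g$ tokens have been taken from a pool, fewer
than $\mu$ of its elements are used, and every state still has a token in that
pool that avoids all of them.

\paragraph{Construction.}
Let $C_0$ consist of $U$, the four pools, and fewer than $\kappa$ further
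candidates, so that $m_0=p\kappa$ for an integer $p$. Since
$m_0\geq gb+4d^2g\geq g\kappa$, we have $p\geq g$. Put $\ell=2p-1$ and define the
families as follows.
\begin{itemize}
\item For $i\in[g]$, the family $\F_{2i-1}$ consists of the sets
$T\cup X\cup T'$ such that $T\subseteq\Pi_{2i-2}$ is a token of a state $\sigma$,
$T'\subseteq\Pi_{2i-1}$ is a token of a state $\sigma'$, and
$\sigma\xrightarrow{X}\sigma'$.
\item For $i\in[g-1]$, the family $\F_{2i}$ consists of the sets
$T\cup X\cup T'$ such that $T\subseteq\Pi_{2i-1}$ and $T'\subseteq\Pi_{2i}$ are
tokens of the same state, and $X$ is any size-$b$ subset of $U$.
\item For $2g\leq t\leq\ell$, the family $\F_t$ consists of all size-$\kappa$
subsets of $C_0$.
\end{itemize}
The construction takes polynomial time. As $m_0\leq(1+4d^2/b)\nu+\kappa$ and
$\ell+1=2m_0/\kappa\leq2m_0/b$, we get
$m_0+\ell+1\leq(1+\varepsilon)\nu+\OO(1)$.

\paragraph{From a Run to a Chain.}
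Given a run, greedily choose pairwise disjoint tokens $T_t\subseteq\Pi_t$ for
$t=0,\dots,2g-1$, where $T_t$ is a token of $\sigma_{\lceil t/2\rceil}$. This is
possible because each pool is used at most $g$ times. For $t\in[2g-1]$, let
\[
  W_t=T_{t-1}\cup X_{\lceil t/2\rceil}\cup T_t .
\]
Then $W_t\in\F_t$. A token $T_t$ occurs only in $W_t$ and $W_{t+1}$, and a piece
$X_i$ occurs only in $W_{2i-1}$ and $W_{2i}$. Exactly $(p-g)\kappa$ candidates
are still unused. Split them into $p-g$ committees, and use each of these twice
in a row to fill the positions $2g,\dots,2p-1$. The result is a chain as
required.

\paragraph{From a Chain to a Run.}
Let $(W_1,\dots,W_\ell)$ be a chain with $W_t\in\F_t$ for all $t$. Its $p$
committees at odd positions are pairwise disjoint, so they partition $C_0$. Every
member of $W_{2i}$ thus belongs to a committee at an odd position, and the
definition of a chain gives
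\[
  W_{2i}\subseteq W_{2i-1}\cup W_{2i+1}.
\]
Let $i\in[g-1]$. The only pools met by $W_{2i-1}$ are $\Pi_{2i-2}$ and
$\Pi_{2i-1}$, and the only pools met by $W_{2i+1}$ are $\Pi_{2i}$ and
$\Pi_{2i+1}$. These four pools are distinct. So the token of $W_{2i}$ in
$\Pi_{2i-1}$ is contained in the token of $W_{2i-1}$ in that pool, and the two
are equal because both have $d$ elements. Likewise, $W_{2i}$ and $W_{2i+1}$ have
the same token in $\Pi_{2i}$.

The two tokens of $W_{2i}$ belong to the same state. Hence the transition encoded
by $W_{2i-1}$ ends in the state in which the transition encoded by $W_{2i+1}$
starts. Finally, the sets $X_i=W_{2i-1}\cap U$ for $i\in[g]$ are pairwise
disjoint and have size $b$, so they partition $U$. Together with the states, they
form a run.
\end{proof}

\end{document}
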